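# Causal inference with hard resource limits: exact identification on a finite waiting list

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effects of policies for scarce treatments are usually defined through regimes that respect the supply on average. A transplant programme, however, can never use more organs than it has, and this makes the patients on its waiting list dependent. Here we show that the g-formula of Sarvet et al. for proportionally-representative interventions is *exactly* the risk under a weighted lottery that never exceeds the supply, given one spare unit at each allocation. We give a necessary and sufficient condition for this to hold on all sufficiently long lists. Without spare units, the smallest attainable error is $\exp\{-\Theta(nd^2)\}$ in the worst case, where $n$ is the length of the list and $d$ measures the reserve of patients left waiting. The constants depend neither on the number of intervals nor on the covariate space. No Markov assumption is made, and the observed patients may themselves have competed for treatment. We also extend the results to a random supply.

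## 1. Introduction

Most causal estimands describe what would happen if a treatment rule were applied to each patient separately. When treatment is scarce, such a rule may demand more units than exist. Sarvet et al. [1, 2] addressed this problem with proportionally-representative interventions, which rescale the observed treatment probabilities until expected utilization matches a prescribed supply. Their main theorem [1, Theorem 1] identifies the resulting risk by a g-formula [3].

A constraint that holds in expectation is still violated in practice. Suppose that $n$ patients follow such an intervention independently and that the planned utilization in some interval is $nb$, with $0<b<1$. Demand is then binomial. It exceeds $nb+2$ with probability tending to one half, typically by order $\sqrt n$. Enforcing the supply makes each patient's treatment depend on the others, and this dependence is carried into all later intervals. The same dependence is present in the observed data.

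Sarvet, Laurendeau and Stensrud [4] developed identification theory for hard constraints at a single treatment time. They recovered the usual individual-level functionals as large-cluster limits, and named the longitudinal setting as a subject for further work. The closest longitudinal results come from stochastic control. For non-degenerate finite-state Markov models, Gast, Gaujal and Yan [5] showed that hard constraints cost exponentially little relative to constraints in expectation. The exponent in their proof deteriorates with the number of states, and geometrically with the horizon. Xiong et al. [6] proved asymptotic optimality results for finite-state models in which each patient is treated at most once. In causal inference the state is an entire covariate history, so dependence on its size and on the horizon is a serious restriction.

We strengthen the theorem of [1] so that the resource constraints hold with certainty, the observed patients may be dependent, and the identifying formula is unchanged. The identification is exact at finite $n$ (Theorem 1). We characterize when exact identification is possible (Theorem 2), and show that the error exponent and the required list length have the right order (Theorem 3). The results cover every single-dose regime, including the alternative prioritization rules that fall outside the class in [1].

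The proofs draw on three existing ideas. Inequality (B.1) is a strict form of Border's condition for one-time allocation [7, 8]. The ascending construction of the weights is in the spirit of [9, 10]. The one-patient displacement argument is familiar from vacancy chains [11]. We combine them so that exactness at earlier times gives the means, and displacement gives the concentration, needed for exactness at the next time. No error accumulates.

## 2. Data Structure

In [1], each interval $k=1,\dots,K$ contains covariates $L_k$, two treatment indicators $B_k,H_k$, a censoring indicator $C_k$ and a death indicator $Y_k$, in that order. We list the intervention variables $B_1,H_1,C_1,B_2,\dots$ as binary actions $A_1,\dots,A_T$, and call $t$ a *stage*. Any number of treatment types can be handled in this way.

Let $Z_t$ be whatever is recorded between $A_{t-1}$ and $A_t$, and let $Z_{T+1}$ be what is recorded after $A_T$. These variables take values in standard Borel spaces. The history at stage $t$ is
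$$X_t=(Z_1,A_1,\dots,A_{t-1},Z_t).$$
The complete record is $O=X_{T+1}$, and $Y_K$ is a function of $O$. Over-lines denote sequences of actions.

For patient $i$, let $\xi_i$ collect the potential values $Z_{it}^{\bar a}$ for all $t$ and $\bar a$. Here $Z_{it}^{\bar a}$ depends only on that patient's own actions before stage $t$. We assume that the $\xi_i$ are independent and identically distributed. Thus patients affect one another only by competing for treatment. We write $X_t^{\bar a}$ for a potential history, and $X_t^0$ for the history when all actions are zero.

The observed data come from a list of $m$ patients whose actions may be dependent. Let $P$ be the law of a patient drawn uniformly from this list, and let $\pi_t(x)=P(A_t=1\mid X_t=x)$. The policy is to be applied to a list of $n$ patients from the same population.

## 3. Proportionally-representative interventions with hard constraints

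An *individual regime* $g$ treats a patient with history $x$ at stage $t$ with probability $q_t(x)$, using independent randomization. Treatment is given at most once, so $q_t(x)=0$ if $x$ contains an earlier action equal to 1. We set $q_t=0$ for ineligible patients, including those who have died, and at censoring stages.

For the interventions of [1], eligible patients have
$$q_t=\alpha_t\pi_t\qquad\text{or}\qquad 1-q_t=\alpha_t(1-\pi_t).$$
The form and the constant $\alpha_t\in[0,1]$ are chosen recursively to give the desired utilization. Our results do not require either form.

Evaluating each $q_s$ at $X_s^0$, define
$$\rho_t=\prod_{s\le t}(1-q_s),\qquad \rho=\rho_T,\qquad b_t=\mathbb E[\rho_{t-1}q_t],\qquad v_t=\mathbb E[\rho_{t-1}q_t(1-q_t)].$$
In words, $\rho$ is a patient's chance of never being treated, given their covariate path. The quantity $b_t$ is the utilization per patient, and $v_t$ measures the amount of randomization. We call stage $t$ *active* if $b_t>0$.

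A *list regime* $G$ chooses the actions at each stage from the current histories of all patients and a randomizer independent of the $\xi_i$. Given integer supplies $\kappa_t$, it is *feasible* if
$$\sum_{i=1}^n A_{it}\le\kappa_t\quad\text{for every }t\text{ and every realization.}$$
Let $P^G$ be the law of $(\xi,\bar A)$ for a uniformly drawn patient. Then $\mathbb E^G[Y_K]$ is the expected proportion of the list who die. Define $P^g$ likewise, and let $P^0$ correspond to treating nobody.

We use the following feasible regimes, which apply order sampling [12] at each stage.

**Weighted lottery.** Fix weight functions $w_t$ with values in $[0,\infty)$, and independent standard exponential variables $U_{it}$. At stage $t$, each untreated patient receives the ticket $U_{it}/w_t(X^0_{it})$, which is infinite if the weight is zero. Tickets below 1 are served in increasing order until they or the $\kappa_t$ units run out. Ties are broken by index.

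Our weights vanish wherever $q_t$ does, so ineligible patients are never treated.

Finally, let $p_t\in(0,1]$ be an upper bound for $q_t$. We call $d\in(0,1]$ a *reserve* if
$$d\le\frac{v_t+\kappa_t/n-b_t}{p_t}\quad\text{at every active stage.}\tag{1}$$
For example, suppose that all eligible patients have $q_t=p_t$ and that $\kappa_t=nb_t$. The right side of (1) is then the proportion of the cohort who are eligible at stage $t$ but are left waiting.

## 4. Identification

Write $q_t(1\mid x)=q_t(x)$ and $q_t(0\mid x)=1-q_t(x)$, and similarly for $\pi_t$.

### 4.1. Exchangeability

For all $t$ and $\bar a$, under $P$,
$$(Z_s^{\bar a})_{s>t}\perp\!\!\!\perp A_t\mid X_t\quad\text{on }\{\bar A_{t-1}=\bar a_{t-1}\}.\tag{2}$$
Only the patient's own history is conditioned on. Nevertheless, Lemma 1 in Appendix A shows that (2) holds whenever the observed allocation was itself a list regime. Competition for treatment therefore does not invalidate it.

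### 4.2. Consistency

In the observed data, as under every regime,
$$Z_{it}=Z_{it}^{\bar a}\quad\text{whenever }\bar A_{i,t-1}=\bar a_{t-1}.\tag{3}$$

### 4.3. Positivity

For every $\bar a$, almost surely,
$$\prod_t q_t(a_t\mid X_t^{\bar a})>0\implies\prod_t\pi_t(a_t\mid X_t^{\bar a})>0.\tag{4}$$

### 4.4. Identification formulae

The g-formula is the distribution
$$F(do)=\prod_{t=1}^{T+1}P(dz_t\mid x_{t-1},a_{t-1})\prod_{t=1}^Tq_t(a_t\mid x_t).$$
Put $\psi=\int Y_K\,dF$. For a proportionally-representative intervention, $\psi$ is the functional in [1, Theorem 1].

**Theorem 1.** *Let $n\ge2$, let $\kappa_t\ge nb_t$ for all $t$, and let $d$ be a reserve. Put $\lambda=nd^2/200$ and $\varepsilon=e^{-\lambda}$, and suppose that $\lambda\ge\log n$.*

*(a) Suppose that $\kappa_t-nb_t\ge\varepsilon$ at every active stage, and that*
$$\inf_{\theta>0}\frac1\theta\log\frac{400\,\mathbb E[\rho^{-\theta}]}{d^2}\le\lambda.\tag{5}$$
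*Then some weighted lottery $G$ satisfies $P^G=P^g$. Under (2)–(4), the record of each patient has law $F$, and*
$$\mathbb E^G[Y_K]=\psi .$$

*(b) Without the two conditions in (a), some weighted lottery $G$ satisfies $P^G=(1-\varepsilon)P^g+\varepsilon P^0$. Under (2)–(4), the law of the record is within $\varepsilon$ of $F$ in total variation, and*
$$\big|\mathbb E^G[Y_K]-\psi\big|\le e^{-nd^2/200}.$$

We prove the theorem in Appendices A–C. Condition (5) holds, in particular, if $\rho\ge\varepsilon$ almost surely, as is seen by letting $\theta\to\infty$.

In words, the lottery in (a) gives a patient with history $x$ exactly the chance $q_t(x)$ of treatment. It is therefore proportionally representative in the sense of [1] whenever $g$ is. It never exceeds the supply, and it leaves only $\kappa_t-nb_t$ units unused on average.

The comparison between $P^G$ and $P^g$ uses neither exchangeability nor positivity. Hence the conclusions about risk also hold under any other conditions that give $\mathbb E^g[Y_K]=\psi$. Under (2)–(4) the weights are identified as well (Appendix C).

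The number of stages does not enter the constants. To illustrate, suppose that at each active stage the treatment probabilities of eligible patients are within a factor $c$ of each other, and that at least a fraction $r$ of the cohort is eligible but left waiting. Then $d=r/c$ is a reserve. If also $\rho\ge e^{-h}$, identification is exact with one spare unit per active stage as soon as
$$n\ge200\,(c/r)^2\max(\log n,h).$$
This is so however finely time is divided.

### 4.5. Necessity and sharpness

The moment in (5) is exactly what is required. The only assumption in the next result is that the planned supply cannot cover everybody.

**Theorem 2.** *Fix the law of $\xi$ and an individual regime $g$ with $\sum_tb_t<1$. The following are equivalent.*

1. *$\mathbb E[\rho^{-\theta}]<\infty$ for some $\theta>0$.*
2. *For all sufficiently large $n$, some weighted lottery has $P^G=P^g$, with supplies $\lceil nb_t\rceil+1$ at active stages and zero elsewhere.*
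3. *For some $n\ge2$, some list regime that always leaves at least one patient untreated gives $O$ the same law as $g$.*

Thus, on long lists, weighted lotteries reproduce every g-formula that can be reproduced by any allocation mechanism with fewer units than patients. By Hölder's inequality, statement 1 holds if each $(1-q_t)^{-1}$ has a finite moment of some positive order. The treatment probabilities need not be bounded away from 0 or 1.

**Theorem 3.** *Let $n\ge16$, $T\ge1$, $\delta\in[0,1/4]$ and $\sigma\in[0,1]$. There are a law satisfying (2)–(4), a proportionally-representative intervention with one active stage, and a supply $\kappa=nb+\sigma$ at that stage, with the following properties. We have $\rho\ge\delta$; if $\delta>0$, then $\delta$ is a reserve; and every feasible list regime satisfies*
$$\mathbb E^G[Y_K]-\psi\ \ge\ \frac1n\Big(e^{-45}\sqrt n\,e^{-11n\delta^2}-\sigma\Big).$$

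Theorems 2 and 3 are proved in Appendix D. Theorem 3 has three consequences.

* **The exponent.** Take $\sigma=0$. For $d\le1/4$ and $nd^2\ge200\log n$, the worst-case error of the best feasible regime lies between $e^{-12nd^2}$ and $e^{-nd^2/200}$, for every horizon.
* **The list length.** Take $\sigma=1$. In this family, Theorem 1(a) gives exact identification when $n\delta^2\ge200\log n$. For large $n$, it is impossible when $n\delta^2\le(\log n)/23$.
* **The reserve.** Take $\sigma=\delta=0$. Then an error of order $n^{-1/2}$ cannot be avoided.

In Appendix E we allow the treatment units to arrive at random. The supply may then fluctuate by order $\sqrt n$, yet the g-formula remains exact under similar conditions.

## 5. Inverse Probability Weighted Estimation from a Single List

Lemma 2 in Appendix A gives the representation
$$\psi=\mathbb E_P[WY_K],\qquad W=\prod_t\frac{q_t(A_t\mid X_t)}{\pi_t(A_t\mid X_t)}.$$
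Because the observed records are dependent, it remains to check that $P$ can be learned from one list.

Say that the observed list follows a *priority rule* if it is run as follows. Each patient has a private independent randomizer. At a treatment stage, each untreated, uncensored patient has a score determined by their own history and randomizer. Scores below a fixed cutoff are served in increasing order, up to a fixed supply, with ties broken by index. Censoring is determined by the patient's own history and randomizer.

**Proposition 1.** *Under a priority rule, for every measurable $f$ with values in $[0,1]$ and every $\eta>0$,*
$$\Pr\Big(\Big|\frac1m\sum_{i=1}^mf(O_i)-\mathbb E_Pf(O)\Big|\ge\eta\Big)\le2\exp\Big\{-\frac{2m\eta^2}{(2T+1)^2}\Big\}.$$

The proof is in Appendix B. In particular, under (2)–(4), if $W\le\bar w$ then the weighted mean $m^{-1}\sum_iW_iY_{iK}$ with the true weights is unbiased for $\psi$ and has error $O_P(\bar wT/\sqrt m)$. With discrete records, each cell probability of $P$ is estimated at rate $T/\sqrt m$. A weighted lottery is a priority rule, so the same bound, with $n$ in place of $m$, controls the realized mortality under the policy.

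## 6. Conclusion

The g-formula for proportionally-representative interventions was derived for independent patients and constraints on average utilization. We have shown that it also gives the exact risk under a policy that a finite waiting list can follow without ever exceeding its supply. With one spare unit per allocation, this is possible on long lists precisely when the chance of remaining untreated has a finite negative moment.

The results concern suitably calibrated lotteries, and not every method of enforcing the supply. Like the scaling constants in [1], the weights are population quantities. Estimated weights still give a feasible regime, but add estimation error to its risk. We have not studied efficient estimation or computation of the weights, and we have not optimized the numerical constants. Our proofs use the single-dose structure of [1] and do not cover repeated treatment.

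## Appendix A: Exchangeability and the g-formula on a list

**Lemma 1.** *Under any list regime, a uniformly drawn patient satisfies $A_t\perp\!\!\!\perp\xi\mid X_t$.*

*Proof.* Let $V$ be the randomizer, and let $\xi_{-i}$ collect the potential values of the patients other than $i$. By induction on $t$, all histories at stage $t$ are functions of $(X_{it},\xi_{-i},V)$. Hence so is $A_{it}$.

The event $\{\bar A_{it}=\bar a_t\}$ is therefore determined by $(X_{it}^{\bar a},\xi_{-i},V)$. Since $(\xi_{-i},V)$ is independent of $\xi_i$, its probability given $\xi_i$ is a function of $X_{it}^{\bar a}$. The $\xi_i$ have a common law, so averaging over $i$ gives
$$\Pr(\bar A_t=\bar a_t\mid\xi)=h_t(X_t^{\bar a},a_t)$$
for some function $h_t$. The conditional law of $A_t$ given $(\xi,\bar A_{t-1})$ is the ratio $h_t/h_{t-1}$, with $h_0=1$. This depends on the conditioning variables only through $X_t$. ∎

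The next lemma is the standard argument of [3]. We include it to show that independence between records is not needed.

**Lemma 2.** *Under (2)–(4), $\mathbb E^gf(O)=\mathbb E_P[Wf(O)]=\int f\,dF$ for every bounded measurable $f$.*

*Proof.* Let $O^{\bar a}$ be the potential record. By (2) and (3),
$$P(A_t=a_t\mid O^{\bar a},\bar A_{t-1}=\bar a_{t-1})=\pi_t(a_t\mid X_t^{\bar a}).$$
Multiplying over $t$ and using (4),
$$\mathbb E_P[Wf(O)]=\sum_{\bar a}\mathbb E\Big[f(O^{\bar a})\prod_tq_t(a_t\mid X_t^{\bar a})\Big]=\mathbb E^gf(O).$$
Multiplication by $W$ replaces the factors $\pi_t$ in $P$ by $q_t$. Thus $W\,dP$ is the restriction of $F$ to $\{\prod_t\pi_t(a_t\mid x_t)>0\}$. Taking $f=1$ shows that this restriction has mass one, so it equals $F$. ∎

## Appendix B: Properties of weighted lotteries

### B.1. Stability of the list

We use McDiarmid's inequality [13]. Suppose a function of $M$ independent inputs changes by at most $c$ when any one input is changed. Then it exceeds its mean by $\eta$ or more with probability at most $\exp\{-2\eta^2/(Mc^2)\}$, and the same holds for the lower tail.

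Fix the weights and supplies, and put $\omega_i=(\xi_i,U_{i1},\dots,U_{iT})$. These inputs are independent, and $\omega_i$ determines every ticket that patient $i$ could receive. Let $\mathcal R_t$ be the set of patients not treated before stage $t$, including ineligible patients. Let $\mathcal R_t^{-i}$ be the corresponding set when the lottery is run without patient $i$.

**Lemma 3.** *We have $\mathcal R_t^{-i}\subseteq\mathcal R_t$ and $|\mathcal R_t\setminus\mathcal R_t^{-i}|\le1$. Consequently, for $f$ with values in $[0,1]$, the sum $\Sigma_f=\sum_{j\in\mathcal R_t}f(X_{jt}^0)$ satisfies*
$$\Pr\{\pm(\Sigma_f-\mathbb E\Sigma_f)\ge n\eta\}\le e^{-2n\eta^2}$$
*for either sign and all $\eta>0$. The same bound holds for the lottery without patient $i$.*

*Proof.* The first claim holds at $t=1$. Suppose that one list equals the other with one extra patient. If the extra patient is not served, the same patients are served on both lists. If the extra patient is served, at most one patient served on the shorter list is displaced, and nothing else changes. In either case, the longer list again has at most one extra patient. Equal lists remain equal.

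It follows that $\Sigma_f$ exceeds its counterpart without $i$ by an amount in $[0,1]$. That counterpart does not depend on $\omega_i$. So changing $\omega_i$ changes $\Sigma_f$ by at most 1, and McDiarmid's inequality applies. The lottery without $i$ is covered by the same argument with fewer inputs. ∎

*Proof of Proposition 1.* The displacement argument applies unchanged to a priority rule, and a censoring stage displaces nobody. Inserting patient $i$ therefore displaces at most $T$ patients in total, and all other records are unchanged. The sum of the $f(O_j)$ changes by an amount in $[-T,T+1]$. Apply McDiarmid's inequality with $c=2T+1$. ∎

### B.2. Construction of the weights

Consider one stage and drop its index. Let $\mathcal R$ be a random set of patients with histories $X_j$, and let $\kappa\ge0$ be an integer supply, possibly random. Suppose that their joint law is invariant under relabelling of the patients, and that they are independent of the exponential variables $U_j$ for this stage. Put
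$$\mu(S)=\Pr(1\in\mathcal R,\ X_1\in S),\qquad N_S=\#\{j\in\mathcal R:X_j\in S\}.$$

**Lemma 4.** *Suppose that*
$$\mathbb E\min(\kappa,N_S)>n\int_Sq\,d\mu\tag{B.1}$$
*for every measurable $S\subseteq\{q>0\}$ with $\mu(S)>0$. Then there is a finite weight function, zero on $\{q=0\}$, under which*
$$\Pr(A_1=1\mid1\in\mathcal R,\ X_1=x)=q(x)\quad\text{for }\mu\text{-almost every }x.$$

*Proof.* For a finite weight function $w$, let $c(w)$ be the minimum of 1 and the $\kappa$-th smallest ticket in $\mathcal R\setminus\{1\}$. Take $c(w)=1$ if there are fewer than $\kappa$ such tickets, and $c(w)=0$ if $\kappa=0$. Then $c(w)$ is nonincreasing in $w$, and it is positive when $\kappa\ge1$. Up to a null event, a waiting patient 1 is served if and only if $U_1<w(X_1)c(w)$.

Fix a regular conditional distribution given $\{1\in\mathcal R,X_1=x\}$, under which the $U_j$ remain independent exponentials. Define
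$$\phi_w(x,y)=\mathbb E[1-e^{-yc(w)}\mid1\in\mathcal R,X_1=x],\qquad h(x)=\Pr(\kappa\ge1\mid1\in\mathcal R,X_1=x).$$
When $h(x)>0$, the map $y\mapsto\phi_w(x,y)$ is continuous and strictly increasing from $0$ towards $h(x)$.

For $S_0=\{q>0,\ q\ge h\}$, we have
$$\mathbb E\min(\kappa,N_{S_0})\le n\int_{S_0}h\,d\mu\le n\int_{S_0}q\,d\mu.$$
So $\mu(S_0)=0$ by (B.1), and we may set $q=0$ on $S_0$.

Start with $w^0=0$. Set $w^{k+1}(x)=0$ if $q(x)=0$, and otherwise define it as the unique solution of
$$\phi_{w^k}(x,w^{k+1}(x))=q(x).\tag{B.2}$$
This function is finite. It is measurable because $\{w^{k+1}\le y\}=\{\phi_{w^k}(\cdot,y)\ge q\}$ for $y\ge0$. Since $\phi_w$ is nonincreasing in $w$, induction gives $w^k\le w^{k+1}$. In particular,
$$\phi_{w^k}(x,w^k(x))\le q(x).\tag{B.3}$$

Let $S=\{x:w^k(x)\to\infty\}$, a subset of $\{q>0\}$. As $k\to\infty$, the tickets of patients with histories in $S$ tend to zero, while every other ticket stays bounded away from zero. The number served with histories in $S$ is therefore eventually $\min(\kappa,N_S)$. By (B.3) and bounded convergence,
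$$\mathbb E\min(\kappa,N_S)\le n\int_Sq\,d\mu.$$
Hence $\mu(S)=0$.

Set $w=\lim_kw^k$ off $S$, and $w=0$ on $S$. Almost surely no waiting patient has a history in $S$, so $c(w^k)\to c(w)$. This also holds under the conditional distribution for $\mu$-almost every $x$. Bounded convergence in (B.2) gives $\phi_w(x,w(x))=q(x)$ for $\mu$-almost every $x$. ∎

## Appendix C: Proof of Theorem 1

Throughout, $\varepsilon\le1/n$ and $nd\ge nd^2\ge200\log2>42$. Also $e^{-nd^2/49}\le\varepsilon^4$.

### C.1. Exact identification

By (5), we can choose $\theta>0$ such that $M=\mathbb E[\rho^{-\theta}]$ satisfies
$$\theta^{-1}\log(400M/d^2)\le2\lambda.\tag{C.1}$$
Since $M\ge1$, this gives $1/\theta\le2\lambda\le nd/28$.

We construct the weights stage by stage. Suppose that, for each patient, $(\xi,\bar A_{t-1})$ has the same law as under $g$. If stage $t$ is inactive, use zero weights. If it is active, it suffices to verify (B.1). Lemma 4 then gives $\Pr(A_t=1\mid X_t)=q_t(X_t)$, and Lemma 1 shows that this probability is unchanged by conditioning on $\xi$. By symmetry between patients, this completes the induction.

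Drop the stage index from $q,p,b,v,\kappa$. By the induction hypothesis,
$$\mu(S)=\mathbb E[\rho_{t-1}\mathbf 1\{X_t^0\in S\}].$$
Fix $S$ with $\mu(S)>0$, and write
$$N=N_S,\qquad Q=\sum_{j\in\mathcal R_t}q(X_{jt}^0)\mathbf 1\{X_{jt}^0\in S\},\qquad\Gamma=\min(\kappa-Q,\ N-Q).$$
Inequality (B.1) says that $\mathbb E\Gamma>0$. Put
$$u=\frac{\mathbb E[\kappa-Q]}n=\frac\kappa n-b+\int_{S^c}q\,d\mu,\qquad\ell=\frac{\mathbb E[N-Q]}n=\int_S(1-q)\,d\mu.$$
Since $v\le\int_{S^c}q\,d\mu+p\ell$, condition (1) yields
$$u+p\ell\ge pd.\tag{C.2}$$

**Case 1: $u\le pd/3$.** By (C.2), $\ell\ge2d/3$. Hence $\mathbb EN-\kappa=n(\ell-u)\ge nd/3$, and in particular $\kappa\le n$. Lemma 3 gives $\Pr(N<\kappa)\le e^{-2nd^2/9}$. As $\Gamma=\kappa-Q-(\kappa-N)_+$,
$$\mathbb E\Gamma\ge\kappa-nb-ne^{-2nd^2/9}\ge\varepsilon-n\varepsilon^{44}>0.$$

**Case 2: $u>pd/3$.** Let $D=\{Q>\mathbb EQ+npd/6\}$. Outside $D$ we have $\kappa-Q\ge npd/6$. We always have $\kappa-Q\ge1-np$, because $\kappa$ is a positive integer. Using the first bound when $np\ge1/2$ and the second otherwise, we find $\kappa-Q\ge d/12$ outside $D$.

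Also $0\le N-Q\le n$, and $\Gamma\ge-Q$ always. It follows that
$$\Gamma\ge\frac d{12n}(N-Q)-N\mathbf 1_D.\tag{C.3}$$

Let $Q^{-i}$ be the counterpart of $Q$ without patient $i$. Lemma 3 gives $Q-p\le Q^{-i}\le Q$. Since $nd\ge42$, the event $D$ implies
$$D_i=\{Q^{-i}>\mathbb EQ+npd/7\},$$
which is independent of $\omega_i$. With $s=\Pr(X_t^0\in S)>0$, we obtain $\mathbb E[N\mathbf 1_D]\le ns\Pr(D_1)$. Thus (C.3) gives
$$\mathbb E\Gamma\ge d\ell/12-ns\Pr(D_1).\tag{C.4}$$

We have two bounds on $\Pr(D_1)$. First, $\mathbb EQ^{-1}\le\mathbb EQ$, so Lemma 3 with $f=q\mathbf 1_S/p$ gives
$$\Pr(D_1)\le e^{-2nd^2/49}\le\varepsilon^8.\tag{C.5}$$
Second, $D_1$ requires at least $k=\lceil nd/7\rceil$ of the independent histories $X_{jt}^0$ to lie in $S$. Therefore
$$\Pr(D_1)\le\binom nks^k\le(ens/k)^k\le(20s/d)^k.\tag{C.6}$$

Next we bound $\ell$ from below. Hölder's inequality gives
$$s\le\big(\mathbb E[\rho\,\mathbf 1\{X_t^0\in S\}]\big)^{\theta/(1+\theta)}M^{1/(1+\theta)}.$$
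Since $\ell=\mathbb E[\rho_t\mathbf 1\{X_t^0\in S\}]$ and $\rho_t\ge\rho$, this and (C.1) yield
$$\ell\ge s(s/M)^{1/\theta}\ge s\,\varepsilon^2(400s/d^2)^{1/\theta}.\tag{C.7}$$

We claim that $s\Pr(D_1)\le\varepsilon^2\ell$.

* If $s\ge d^2/400$, then $\ell\ge s\varepsilon^2$ by (C.7), and the claim follows from (C.5).
* If $s<d^2/400$, then (C.6) gives $\Pr(D_1)\le s^{k/2}\le s^{nd/14}$. Taking the geometric mean with (C.5) gives $\Pr(D_1)\le\varepsilon^4s^{nd/28}$. Since $1/\theta\le nd/28$, (C.7) gives $\ell\ge s\varepsilon^2s^{nd/28}$, and the claim follows again.

Substituting in (C.4),
$$\mathbb E\Gamma\ge\ell(d/12-n\varepsilon^2)\ge\ell(d/12-1/n)>0.$$

This verifies (B.1) in both cases, so $P^G=P^g$. Lemma 2 gives the rest of part (a).

### C.2. No spare units

Let $\rho_t'=(1-\varepsilon)\rho_t+\varepsilon$. Define an individual regime $g'$ on untreated histories by
$$q_t'=\frac{(1-\varepsilon)\rho_{t-1}q_t}{\rho_{t-1}'}.$$
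Then $\rho_{t-1}'(1-q_t')=\rho_t'$. Given $\xi$, treatment occurs at stage $t$ with probability $(1-\varepsilon)\rho_{t-1}q_t$. Hence
$$P^{g'}=(1-\varepsilon)P^g+\varepsilon P^0.$$

We check the conditions of part (a) for $g'$. We have $q_t'\le q_t\le p_t$ and $b_t'=(1-\varepsilon)b_t$. Moreover,
$$v_t'=(1-\varepsilon)\mathbb E[\rho_{t-1}q_t(1-q_t')]\ge(1-\varepsilon)v_t.$$
Since $v_t\le b_t$, it follows that $v_t'-b_t'\ge v_t-b_t$, so $d$ remains a reserve. At an active stage, $\kappa_t-nb_t'\ge\varepsilon\kappa_t\ge\varepsilon$. Finally, $\rho_T'\ge\varepsilon$, so (5) holds. Applying the construction of C.1 to $g'$, and Lemma 2 to $g$, proves part (b). ∎

*Identification of the weights.* In both constructions, a patient has weight zero at stage $t$ if $\rho_{t-1}=0$ (in part (a) this is a null event). The weights therefore depend on the law of $\xi$ only through the laws of $X_t^0$ on $\{\rho_{t-1}>0\}$. By Lemma 2, each of these is the $F$-law of $X_t$, restricted to untreated histories and divided by $\rho_{t-1}$.

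## Appendix D: Proofs of necessity and sharpness

*Proof of Theorem 2.* Assume statement 1. Then $\rho>0$ almost surely, so $v_t=\mathbb E[\rho_tq_t]>0$ at every active stage. Take $p_t=1$, and let $d$ be the smallest of these $v_t$, or $1$ if no stage is active. This is a reserve for every $n$. The left side of (5) is a finite constant, while $\lambda$ grows linearly in $n$. Theorem 1(a) gives statement 2.

Statement 2 implies statement 3, because the total supply is at most $n\sum_tb_t+2T$, which is less than $n$ for large $n$.

Assume statement 3. Fix $\eta>0$ and let $s=\Pr(\rho\le\eta)$. With probability $s^n$, all $n$ patients have $\rho\le\eta$. On that event, at least one record shows a patient who is never treated and has $\rho\le\eta$. This is a property of the record, so the expected number of such records is the same as under $g$. Hence
$$s^n\le n\,\mathbb E[\rho\,\mathbf 1\{\rho\le\eta\}]\le n\eta s.$$
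Thus $\Pr(\rho\le\eta)\le(n\eta)^{1/(n-1)}$ for all $\eta>0$. Integrating this tail bound shows that $\mathbb E[\rho^{-\theta}]<\infty$ for $0<\theta<1/(n-1)$. ∎

*Proof of Theorem 3.* Put
$$\kappa=\lfloor n/2\rfloor,\qquad r=\kappa/n+\delta,\qquad b=(\kappa-\sigma)/n,\qquad q=b/r.$$
Let $Z_1$ be Bernoulli with mean $r$, and let $Y_K^{\bar a}=Z_1(1-a_1)$. Only stage 1 has any treatment. In the observed data, patients are treated independently with probability $\pi_1=Z_1(1+q)/2$. The regime $q_1=qZ_1$ is proportionally representative, with $\alpha_1=2q/(1+q)$, and (2)–(4) hold.

We have $\rho\ge1-q\ge\delta$. With $p_1=q$, we have $v_1/p_1=r-b\ge\delta$. Also $\psi=r-b$.

Let $N\sim\mathrm{Bin}(n,r)$ count the patients with $Z_1=1$. Every feasible regime has at least $(N-\kappa)_+=N-\kappa+(\kappa-N)_+$ deaths. Therefore
$$n\big(\mathbb E^G[Y_K]-\psi\big)\ge\mathbb E(\kappa-N)_+-\sigma.$$

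For $1\le j\le n-1$, the binomial coefficient bound in [14, Lemma 17.5.1] gives
$$\Pr(N=j)\ge(2n)^{-1/2}e^{-n\,\mathrm{KL}(j/n\,\|\,r)}.$$
We also have $\mathrm{KL}(x\|r)\le(x-r)^2/\{r(1-r)\}$, and here $r(1-r)\ge3/16$.

Take $j=\kappa-k$ with $1\le k\le\lceil\sqrt n\rceil$. Then $j\ge1$ because $n\ge16$, and
$$n\,\mathrm{KL}(j/n\,\|\,r)\le\tfrac{16}3n(\delta+2/\sqrt n)^2\le11n\delta^2+43.$$
These values of $k$ sum to at least $n/2$. Hence
$$\mathbb E(\kappa-N)_+\ge\tfrac n2(2n)^{-1/2}e^{-11n\delta^2-43}\ge e^{-45}\sqrt n\,e^{-11n\delta^2}.\qquad∎$$

## Appendix E: Extension to a random supply

Suppose there are at most $n$ potential donors, independent of one another and of the patients and their tickets. Each donor provides one unit at a random stage, or provides none. Let $\kappa_t$ be the number of units arriving at stage $t$, and put $\bar\kappa_t=\mathbb E\kappa_t$. Units cannot be stored, and the lottery does not see future arrivals.

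**Theorem 4.** *Let $n\ge2$ and $\bar\kappa_t\ge nb_t$ for all $t$. Let $d\in(0,1]$ satisfy $d\le v_t+\bar\kappa_t/n-b_t$ at every active stage. Suppose that $nd^2\ge200\log n$, and put $\varepsilon=e^{-nd^2/200}$. Then the conclusions of Theorem 1(b) hold. If, in addition, $\rho\ge\varepsilon$ almost surely and $\bar\kappa_t-nb_t\ge\varepsilon$ at every active stage, then the conclusions of Theorem 1(a) hold.*

*Proof.* Adding a donor removes at most one further patient from the list. By the proof of Lemma 3, the two lists then remain nested and differ by at most one patient. Thus adding a donor changes $\Sigma_f-\kappa_t$ by an amount in $[-1,0]$, whether the unit arrives before, at or after stage $t$. There are at most $2n$ independent inputs, so each tail of $\Sigma_f-\kappa_t$ at distance $n\eta$ from its mean has probability at most $e^{-n\eta^2}$.

Lemma 4 allows a random supply, and Lemma 1 applies with the donors included in the randomizer. For the exact statement, we repeat the induction of C.1 with $p=1$ and $u=\mathbb E[\kappa-Q]/n$. Inequality (C.2) still holds.

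If $u\le d/3$, then $\mathbb E[N-\kappa]\ge nd/3$. Since $\kappa\le n$,
$$\mathbb E\Gamma\ge\varepsilon-ne^{-nd^2/9}>0.$$

If $u>d/3$, let $D=\{\kappa-Q<nd/6\}$. Then $\Gamma\ge(d/6)(N-Q)-N\mathbf 1_D$. On $D$, the variable $Q^{-i}-\kappa$ exceeds its mean by at least $nd/6-1\ge nd/7$. This event is independent of $\omega_i$ and has probability at most $e^{-nd^2/49}\le\varepsilon^4$. Since $\ell\ge\varepsilon s$,
$$\mathbb E\Gamma\ge ns(d\varepsilon/6-\varepsilon^4)>0.$$
This verifies (B.1) and proves the exact statement.

For the general statement, apply the exact construction to the regime $g'$ of C.2. The only new check is the spare supply. At an active stage, $\bar\kappa_t\ge nd$ because $v_t\le b_t$. Hence $\bar\kappa_t-nb_t'\ge\varepsilon\bar\kappa_t\ge\varepsilon$. ∎
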